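\documentclass{llncs}
\usepackage{amsmath}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\de}{\delta}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\mtr}[4]{\begin{pmatrix}#1\ &\ #2\\ #3\ &\ #4\end{pmatrix}}

\begin{document}

\title{A Short Proof of the Factorization Theorems\\ for the Adjoint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A short proof is given of Malaschonok's two theorems on the block
factorization of the adjoint matrix. The ring is any commutative ring with
identity, and the one or two corner minors used as pivots are assumed not to
be zero divisors. The matrix itself may be singular. The proof consists of one
block row operation, two linear equations and a substitution.
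\end{abstract}

\section{Introduction}

Let $R$ be a commutative ring with identity. Call $a\in R$ {\em regular\/} if
$ab=0$ implies $b=0$. Let $K\supseteq R$ be the total ring of fractions, in
which all regular elements are inverted. The adjoint (adjugate) $M^*$ of a
square matrix $M$ is the transpose of its matrix of cofactors.

The two main theorems of Malaschonok \cite[Theorems 1 and 2]{Mal} express an
adjoint matrix through two adjoints of smaller order, provided the pivot
minors are regular. The first theorem concerns the given matrix. The second
concerns the matrices of bordered minors that arise in fraction-free
elimination \cite{Bar}, and it makes recursion possible. The subject of this
note is a simpler proof of both. The results of \cite{Mal} on linear systems
are independent of them and are not considered.

\smallskip
(1). {\bfseries The original proof.}
In \cite{Mal} the matrix is multiplied by the four proposed factors in turn.
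The verification calls on Sylvester's determinant identity three times. It
also needs two auxiliary families of minors and a separate determinant
computation for the recurrence between bordered minors. The outcome is that
the product is the expected scalar matrix. This identifies the adjoint when
the determinant is regular; otherwise one must add a specialization from the
generic matrix. Akritas and Malaschonok \cite{AM} verify a related
factorization by the same successive multiplication.

\smallskip
(2). {\bfseries The route through Schur complements.}
A shorter proof can be assembled from classical results. One expresses the
minors of a Schur complement through those of the given matrix \cite{BS}, and
compares two complements by the quotient formula of Crabtree and Haynsworth
\cite{CH}. One then applies the block inversion formula and reaches singular
matrices by specialization. These last two steps may be replaced by the
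theorem $(MN)^*=N^*M^*$ together with a formula for the adjoint of a block
triangular matrix (for the latter see \cite{HH}).

\smallskip
(3). {\bfseries The present proof.}
Of the ingredients in (2) we keep only the first, which is proved below by one
row operation. It gives the lower right block of the adjoint directly. The
other blocks then satisfy linear equations whose coefficient matrix is the
pivot block, and solving these equations produces the first factorization.
Neither the whole matrix nor its Schur complement is inverted, so singular
matrices need no separate argument. The second theorem, with its recurrence,
is the first theorem written for the Schur complement.

The closest earlier work in method is that of Brualdi and Schneider \cite{BS},
who derive Sylvester's identity and many others from Gaussian elimination. Our
Lemma~1 is the classical fact behind their treatment. The idea of extending an
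identity by applying it to a Schur complement is also known: it is a form of
Muir's law of extensible minors, discussed in \cite{BS}. What this note adds is
the recovery of the adjoint from its corner block, and the observation that
this step and the two classical ideas suffice for both theorems.

\smallskip
(4). {\bfseries The cost of computing the adjoint.}
Over a domain with exact division, and with nonzero pivot minors, the theorems
give the algorithm of \cite{Mal}, an analogue of Strassen's recursive inversion
\cite{Str}. Its cost is $O(n^\beta)$ if matrices are multiplied in
$O(n^\beta)$ operations, $\beta>2$. We derive this in Section~2.3 and check
that all divisions are exact. Recently Villard \cite{Vil} reached the same
order over every commutative ring, without divisions or assumptions on minors,
by a quite different method based on block Krylov sequences.

\section{Factorization of the Adjoint Matrix}

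\subsection{Notation}

Let $\cA$ be a matrix of order $n$ over $R$. Write $\de_k$ for its upper left
corner minor of order $k$, so that $\de_0=1$ and $\de_n=\det\cA$. For $i,j>k$
let $a^{k+1}_{i,j}$ be the minor in the rows $1,\ldots,k,i$ and the columns
$1,\ldots,k,j$. These {\em bordered minors\/} form the matrices
\[
\cA^{(k+1)}_t=\bigl(a^{k+1}_{i,j}\bigr)_{k<i,j\le t},\qquad 0\le k<t\le n,
\]
of order $t-k$. The empty determinant equals $1$, and $I$ is an identity matrix
of the appropriate order. Formulas that contain inverses are read over $K$.

We use only the following facts. A determinant does not change when a multiple
of one row is added to another. The determinant of a block triangular matrix is
the product of the determinants of its diagonal blocks. Finally, for a matrix
$M$ of order $m$ and a scalar $c$,
\begin{equation}\label{basic}
MM^*=M^*M=(\det M)I,\qquad (cM)^*=c^{m-1}M^*.
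\end{equation}

\subsection{The Two Factorization Theorems}

The statements are those of \cite{Mal}, except that the restrictions $s>1$ in
the first and $n-s>2$ in the second are dropped.

\begin{theorem}
Suppose that $0<s<n$ and that $\de_s$ is regular. Write
\[
\cA=\mtr ACBD,\qquad F=A^*,\qquad G=\de_s^{-n+s+1}\cA_n^{(s+1)*},
\]
where $A$ has order $s$. Then
\begin{equation}\label{fac1}
\cA^*=\mtr{\de_s^{-1}\de_nI}{-\de_s^{-1}FC}{0}{I}
\mtr I00G \mtr{I}{0}{-B}{\de_sI}\mtr F00I
\end{equation}
and
\begin{equation}\label{rec1}
\cA_n^{(s+1)}=\de_sD-BFC.
\end{equation}
\end{theorem}

\begin{theorem}
Suppose that $0<s<t<n$ and that $\de_s$ and $\de_t$ are regular. Write
\[
\cA_n^{(s+1)}=\mtr{\bA}{\bC}{\bB}{\bD},\quad
\bF=\de_s^{-t+s+1}\bA^*,\quad \bG=\de_t^{-n+t+1}\cA_n^{(t+1)*},
\]
where $\bA=\cA_t^{(s+1)}$ has order $t-s$. Then
$\de_s^{-n+s+1}\cA_n^{(s+1)*}$ equals
\begin{equation}\label{fac2}
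\mtr{\de_t^{-1}\de_nI}{-\de_t^{-1}\bF\bC}{0}{I}
\mtr{I}{0}{0}{\de_s^{-1}\bG}\mtr{I}{0}{-\bB}{\de_tI}\mtr{\bF}{0}{0}{I},
\end{equation}
and
\begin{equation}\label{rec2}
\cA_n^{(t+1)}=\de_s^{-1}(\de_t\bD-\bB\bF\bC).
\end{equation}
\end{theorem}

In both theorems the corner block $A$ of order $s$ has the inverse
$\de_s^{-1}F$ over $K$. Let
\[
Z=D-BA^{-1}C
\]
be its Schur complement, with rows and columns numbered $s+1,\ldots,n$.

\begin{lemma}
Let $\de_s$ be regular, and let $P,Q\subseteq\{s+1,\ldots,n\}$ have the same
size. The minor of $\cA$ in the rows $\{1,\ldots,s\}\cup P$ and the columns
$\{1,\ldots,s\}\cup Q$ is $\de_s$ times the minor of $Z$ in the rows $P$ and the
columns $Q$.
\end{lemma}

\begin{proof}
Subtract $BA^{-1}$ times the upper block row of $\cA$ from the lower one. The
minor does not change, since it uses all of the first $s$ rows. The new lower
block row is $(0,\,Z)$, so the minor is now block triangular, and its diagonal
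blocks are $A$ and the stated submatrix of $Z$. \qed
\end{proof}

\begin{proof}[of Theorem 1]
Lemma~1 for the entries of $Z$ says that $\cA_n^{(s+1)}=\de_sZ$. This is
\eqref{rec1}, and by \eqref{basic} it gives $G=Z^*$. Partition the adjoint in
the same way as $\cA$:
\[
\cA^*=\mtr UVWY.
\]
The cofactors that make up $Y$ use all of the first $s$ rows and columns of
$\cA$. Their signs $(-1)^{i+j}=(-1)^{(i-s)+(j-s)}$ agree with those of the
corresponding cofactors of $Z$. So Lemma~1 gives
\begin{equation}\label{corner}
Y=\de_sZ^*=\de_sG.
\end{equation}
The lower left block of $\cA^*\cA=\de_nI$ and the upper block row of
$\cA\cA^*=\de_nI$ are
\[
WA+YB=0,\qquad A\,(U,\,V)+C\,(W,\,Y)=(\de_nI,\,0).
\]
Since $A^{-1}=\de_s^{-1}F$, we obtain
\[
W=-GBF,\qquad (U,\,V)=\de_s^{-1}\de_n\,(F,\,0)-\de_s^{-1}FC\,(W,\,Y).
\]
In other words,
\[
\cA^*=\mtr{\de_s^{-1}\de_nI}{-\de_s^{-1}FC}{0}{I}\mtr{F}{0}{-GBF}{\de_sG}.
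\]
The second matrix is the product of the last three factors of \eqref{fac1}.
\qed
\end{proof}

\begin{proof}[of Theorem 2]
Apply Theorem~1, over the ring $K$, to $Z=\de_s^{-1}\cA_n^{(s+1)}$ with its
corner block of order $t-s$. By Lemma~1 the determinant of this block, the
determinant of $Z$, and the matrix of the minors of $Z$ that border this block
are
\[
\de_s^{-1}\de_t,\qquad \de_s^{-1}\de_n,\qquad \de_s^{-1}\cA_n^{(t+1)}.
\]
The first is a unit of $K$, so the hypothesis holds. The roles of $B,C,D$ are
played by $\de_s^{-1}\bB,\de_s^{-1}\bC,\de_s^{-1}\bD$. By \eqref{basic}, the
roles of $\cA^*,F,G$ are played by
\[
Z^*=\de_s^{-n+s+1}\cA_n^{(s+1)*},\qquad
(\de_s^{-1}\bA)^*=\bF,\qquad
\bigl(\de_t^{-1}\cA_n^{(t+1)}\bigr)^*=\bG.
\]
Thus \eqref{rec1} becomes
$\de_s^{-1}\cA_n^{(t+1)}=\de_s^{-2}(\de_t\bD-\bB\bF\bC)$, which is
\eqref{rec2}, and \eqref{fac1} becomes
\[
Z^*=\mtr{\de_t^{-1}\de_nI}{-\de_t^{-1}\bF\bC}{0}{I}
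\mtr{I}{0}{0}{\bG}
\mtr{I}{0}{-\de_s^{-1}\bB}{\de_s^{-1}\de_tI}
\mtr{\bF}{0}{0}{I}.
\]
Moving the scalar $\de_s^{-1}$ from the lower row of the third factor to $\bG$
gives \eqref{fac2}. \qed
\end{proof}

\subsection{The Cost of the Recursion}

Both theorems are now proved. For completeness we deduce the algorithm of
\cite{Mal} from them. We count multiplications and exact divisions in $R$, and
suppose that a product of two matrices of order $n$ costs
$M(n)=\alpha n^\beta+o(n^\beta)$, where $\beta>2$.

\begin{corollary}
Let $R$ be a commutative domain with an algorithm for exact division. Let
$n=2^p$, $p\geq1$, and suppose that $\de_2,\de_4,\ldots,\de_{n-2}$ are nonzero.
Then $\cA^*$ and $\det\cA$ can be computed within $R$ at the cost
\[
\frac{6\alpha}{2^\beta-2}\,n^\beta+o(n^\beta).
\]
\end{corollary}

\begin{proof}
For even $s$ and $0\le s<u\le n$ put
$H_{s,u}=\de_s\bigl(\de_s^{-1}\cA_u^{(s+1)}\bigr)^*$. Then $H_{0,u}$ is the
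adjoint of the corner block of $\cA$ of order $u$. By \eqref{corner}, $H_{s,u}$
is a submatrix of $H_{0,u}$, so its entries lie in $R$.

We compute $\de_u$ and $H_{s,u}$ from $\de_s$ and $\cA_u^{(s+1)}$, starting
with $(s,u)=(0,n)$. If $u-s=2$, then $H_{s,u}=\cA_u^{(s+1)*}$, and
$\de_u=\de_s^{-1}\det\cA_u^{(s+1)}$ by Lemma~1 (trivially if $s=0$). Otherwise
let $t=(s+u)/2$ and split $\cA_u^{(s+1)}$ into the blocks $\bA,\bB,\bC,\bD$ as
in Theorem~2. A first recursive call gives $\de_t$ and
$\Phi=H_{s,t}=\de_s\bF$. Compute
\[
N=\Phi\bC,\qquad \cA_u^{(t+1)}=(\de_s\de_t\bD-\bB N)/\de_s^2.
\]
A second call gives $\de_u$ and $\Gamma=H_{t,u}=\de_t\bG$. With
$d=\de_s\de_t$, compute
\[
W=-\Gamma\bB\Phi/d,\qquad
H_{s,u}=\mtr{(\de_s\de_u\Phi-NW)/d}{-N\Gamma/d}{W}{\Gamma}.
\]
These formulas are \eqref{rec2} and $\de_s$ times \eqref{fac2}, written for the
corner block of order $u$; for $s=0$ they are \eqref{rec1} and \eqref{fac1}.
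Every quotient is a block of $\cA_u^{(t+1)}$ or of $H_{s,u}$, so every division
is exact.

The step uses six matrix products. Hence the cost for $u-s=m$ satisfies
$T(m)=2T(m/2)+6M(m/2)+O(m^2)$, and
\[
T(n)=6\sum_{k=0}^{p-2}2^kM(n/2^{k+1})+O(n^2)
=\frac{6\alpha}{2^\beta-2}\,n^\beta+o(n^\beta),
\]
as claimed. \qed
\end{proof}

The constant agrees with the one reported for this algorithm in \cite{AM}.

\end{document}
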